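# A Direct Proof of Finite Termination for Strongly Feasible Robust LMIs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained proof of the finite termination theorem of Calafiore and Polyak for robust linear matrix inequalities (LMIs). The theorem assumes that a ball of known radius, centered in the constraint set, is robustly feasible, and that each infeasible point violates a random constraint with positive probability. It concludes that their randomized algorithm reaches a robust solution in finitely many steps with probability one. One trace identity replaces the lemmas on convexity and subgradients, and one expectation settles the probabilistic part. The bound on the number of corrections is the original one. An example shows that the whole ball must be assumed feasible, as the original proof tacitly does, and not only its part in the constraint set.**

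***Index Terms*—Finite termination, linear matrix inequalities (LMIs), randomized algorithms, relaxation method, robust feasibility.**

## I. Introduction

This note concerns uncertain matrix functions of the form

$$F(x,\Delta)=F_0(\Delta)+\sum_{i=1}^m x_iF_i(\Delta),\qquad x\in\mathbb R^m \tag{1}$$

where the $F_i(\Delta)$ are real symmetric $n\times n$ matrices and $\Delta$ ranges over a set $\mathbf\Delta$. We call $x$ *robustly feasible* if

$$F(x,\Delta)\preceq0,\qquad\forall\,\Delta\in\mathbf\Delta. \tag{2}$$

To find such a point in a closed convex set $\mathcal X\subseteq\mathbb R^m$, Calafiore and Polyak [4] draw one value of $\Delta$ at a time, and correct the current point whenever it violates the sampled inequality. Their main result [4, Theorem 1] says that this process almost surely stops at a solution, provided that the problem is strongly feasible and infeasibility is detected with positive probability. Our aim is a simpler proof of that result. We do not treat their second theorem, which adapts a method of Nemirovskii and Yudin to infeasible problems.

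The original argument has three parts. First, the norm of the positive part of $F$ is asserted to be convex in $x$, with an explicit subgradient [4, Lemmas 1–5]. Second, each correction is shown to reduce the squared distance to a fixed solution by a fixed amount. Third, it is argued that the algorithm cannot wait forever at an infeasible point.

The same plan appears in Polyak and Tempo [11] and in Liberzon and Tempo [6]. The latter, working with Lyapunov inequalities, obtain the first part from a chain rule and a two-sided expansion of the squared norm. The general results of Polyak [10], Bauschke *et al.* [3], and Kolobov, Reich and Zalas [5] start from a given subgradient or separating half-space, which still has to be supplied for an LMI. The recent short proof of Bauschke and Tung [2] concerns a different setting: finitely many constraints, a Slater point, bounded subgradients and prescribed stepsizes.

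We show that the first part can be dropped. The direction used by the algorithm is, by its very formula, the coefficient vector of a scalar affine function that is nonpositive at every solution. Thus there is no need to know that the norm of the positive part is convex, that the direction is a subgradient, or that the positive part is a projection. For the third part, we compute the expected number of corrections. This requires no waiting times and no comparison with a Bernoulli process, as used for a related method in [12].

The second part is classical, and we keep it. It belongs to the relaxation and perceptron arguments of Agmon [1], Motzkin and Schoenberg [8], Novikoff [9] and Yakubovich [15]. The other tools also have precedents. Pairing an LMI with a positive semidefinite matrix is the basic step of weak duality [14]. That a separating half-space is all one needs is the viewpoint of [3], [5]. The expectation identity comes from online-to-batch conversion in learning theory [7], [13, Sec. 5]. The contribution of this note is to combine these into a complete proof that needs no intermediate lemma.

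One point in the statement needs care. Condition (7) of [4], as printed, requires feasibility only on the intersection of a ball with $\mathcal X$. The proof in [4] uses a point of the ball that need not lie in $\mathcal X$, and the remarks after it describe the ball as contained in the feasibility set. We adopt this whole-ball reading. Under the literal one the theorem is false (Section IV-A).

## II. Preliminaries and the Step Direction

The uncertainty $\Delta$ is a random element of $\mathbf\Delta$. The functions $F_i$ are assumed measurable, and nothing more. Vectors carry the Euclidean norm and matrices the Frobenius norm.

For a symmetric matrix $A=\sum_j d_jv_jv_j^T$ with orthonormal $v_j$, put $A_+=\sum_j d_j^+v_jv_j^T$, where $d_j^+=\max(d_j,0)$. Since $\mathbf{Tr}\,A_+C=\sum_j d_j^+\,v_j^TCv_j$, we have

$$\mathbf{Tr}\,A_+A=\|A_+\|^2,\qquad \mathbf{Tr}\,A_+C\le0\quad\text{if } C\preceq0. \tag{3}$$

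Write $F_+(x,\Delta)$ for the positive part of $F(x,\Delta)$. The algorithm of [4] uses the number $\varphi$ and, when $\varphi>0$, the vector $g\in\mathbb R^m$ given by

$$\varphi(x,\Delta)=\|F_+(x,\Delta)\|,\qquad g_i(x,\Delta)=\frac{\mathbf{Tr}\,F_+(x,\Delta)F_i(\Delta)}{\varphi(x,\Delta)}. \tag{4}$$

The vector $g$ is denoted $\partial_x\varphi$ in [4]. Clearly $\varphi(x,\Delta)>0$ exactly when $F(x,\Delta)\not\preceq0$.

Let $[z]_{\mathcal X}$ be the point of $\mathcal X$ nearest to $z$. Its optimality condition $(z-[z]_{\mathcal X})^T(y-[z]_{\mathcal X})\le0$ for $y\in\mathcal X$ gives the familiar inequality

$$\|[z]_{\mathcal X}-y\|\le\|z-y\|,\qquad\forall\,y\in\mathcal X. \tag{5}$$

The maps $A\mapsto A_+$ and $z\mapsto[z]_{\mathcal X}$ are continuous, so all random quantities below are measurable.

## III. Termination in the Feasible Case

The *strong feasibility* condition is that, for some $x^*\in\mathcal X$ and $\varepsilon>0$,

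$$F(y,\Delta)\preceq0\qquad\text{whenever } \|y-x^*\|\le\varepsilon,\ \ \Delta\in\mathbf\Delta. \tag{6}$$

Let $\Delta^0,\Delta^1,\ldots$ be independent copies of $\Delta$, and fix $0<\eta<2$. Step $k$ is a *correction* if $\varphi(x_k,\Delta^k)>0$. In that case, with $\varphi$ and $g$ evaluated at $(x_k,\Delta^k)$, the algorithm sets

$$x_{k+1}=[x_k-\lambda_kg]_{\mathcal X},\qquad \lambda_k=\eta\,\frac{\varphi+\varepsilon\|g\|}{\|g\|^2}. \tag{7}$$

Otherwise $x_{k+1}=x_k$. Denote the probability of violation at $x$ by

$$p(x)=\Pr\big(F(x,\Delta)\not\preceq0\big).$$

*Assumption 1:* Every $x\in\mathcal X$ with $p(x)=0$ is robustly feasible.

*Theorem 1 (Calafiore and Polyak):* Let (6) hold and let $x_0\in\mathcal X$. For every sequence of samples, the recursion is well defined and makes at most

$$M=\frac{\|x_0-x^*\|^2}{\eta(2-\eta)\varepsilon^2}$$

corrections. If Assumption 1 also holds, then with probability one the iterates are, after finitely many steps, equal to a fixed robustly feasible point of $\mathcal X$.

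*Proof:* At a correction, (1), (3) and (4) give, for all $y$,

$$\varphi+g^T(y-x_k)=\frac1\varphi\,\mathbf{Tr}\,F_+(x_k,\Delta^k)F(y,\Delta^k). \tag{8}$$

Indeed, both sides are affine in $y$, with coefficient vector $g$ and value $\varphi$ at $x_k$. By (3) and (6), the right side is nonpositive on the ball $\|y-x^*\|\le\varepsilon$. Maximizing the left side over this ball yields

$$\varphi+\varepsilon\|g\|\le g^T(x_k-x^*). \tag{9}$$

In particular $g\ne0$. Put $h=\varepsilon+\varphi/\|g\|$, so that $\lambda_k=\eta h/\|g\|$. By (5) and (9),

$$\begin{aligned}\|x_{k+1}-x^*\|^2&\le\|x_k-x^*-\lambda_kg\|^2\\&\le\|x_k-x^*\|^2-2\eta h^2+\eta^2h^2\\&\le\|x_k-x^*\|^2-\eta(2-\eta)\varepsilon^2.\end{aligned} \tag{10}$$

Hence there are at most $M$ corrections, and $x_k$ equals some $x_\infty\in\mathcal X$ for all large $k$.

Since $\Delta^k$ is independent of $x_k$, step $k$ is a correction with probability $E\,p(x_k)$. Summing over $k$,

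$$E\sum_{k=0}^\infty p(x_k)=E\{\text{number of corrections}\}\le M. \tag{11}$$

The series therefore converges with probability one. Its terms eventually equal $p(x_\infty)$, so $p(x_\infty)=0$, and $x_\infty$ is robustly feasible by Assumption 1. □

*Remarks:* The proof also covers any measurably chosen subgradient $g$ of $\varphi(\cdot,\Delta^k)$ at $x_k$. By the definition of a subgradient, the left side of (8) is then at most $\varphi(y,\Delta^k)$, which vanishes on the ball. So (9) holds, and the rest is unchanged.

Assumption 1 enters only in the last sentence of the proof. Under (6) alone, we still have $p(x_\infty)=0$ with probability one. Moreover, by (11), an iterate chosen uniformly among the first $N$ has expected violation probability at most $M/N$.

When the radius in (6) is unknown, [4] suggests replacing $\varepsilon$ in (7), at the $s$th correction, by a prescribed $\varepsilon_s>0$ with $\varepsilon_s\to0$ and $\sum_s\varepsilon_s=\infty$. Rules of this kind are analyzed in [3], [5]. Inequality (9) handles this variant as well. Write $d=\varphi/\|g\|$, and let $t=\eta(d+\varepsilon_s)$ be the length of the step before projection. Choose $s_0$ such that $\eta\varepsilon_s\le\varepsilon$ for $s\ge s_0$. From then on, each correction lowers the squared distance to $x^*$ by at least

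$$t\,(2d+2\varepsilon-t)\ge\eta\varepsilon_s(2\varepsilon-\eta\varepsilon_s)\ge\eta\varepsilon\,\varepsilon_s.$$

Each earlier correction takes the distance $R$ to at most $3R+2\varepsilon_s$, because $d\le R$ by (9). The number of corrections thus has a deterministic bound, and the argument from (11) applies with that bound in place of $M$.

## IV. Examples

Neither example is needed for the proof. The first justifies our reading of the hypothesis, and the second concerns one of the lemmas that we have avoided.

### A. Feasibility on Part of the Ball

Suppose that (6) is required only for $y\in\mathcal X$, as printed in [4]. This makes no difference when the ball lies in $\mathcal X$, for instance when $\mathcal X=\mathbb R^m$. In general, however, termination can fail.

Let $\mathbf\Delta$ be a single point, so that Assumption 1 holds. For $x=(a,b)$, take

$$F(x)=\mathbf{diag}(b-1,\,-b-1),\qquad\mathcal X=\{(a,b):a\ge3|b|\}$$

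with $x^*=0$, $\varepsilon=3$ and $\eta=1$. A point of $\mathcal X$ of norm at most $3$ has $|b|\le a/3\le1$, so it is feasible, and the printed condition holds.

At the points $(6,\pm2)\in\mathcal X$, we find $\varphi=1$, $g=(0,\pm1)$ and $\lambda_k=4$. The recursion therefore maps each of these two infeasible points to the other, and never terminates.

### B. Matrix Convexity of the Positive Part

In [4], convexity of $\varphi$ is derived from Lemma 2 of that paper, which asserts that $F_+$ is convex in $x$ for the semidefinite order. That assertion fails for

$$F(x)=\begin{bmatrix}1+x&1+x\\1+x&3x-1\end{bmatrix},\qquad x\in\mathbb R.$$

Here $F(1)\succeq0$ and $F(-1)\preceq0$, so the upper left entry of $\frac12\big(F_+(1)+F_+(-1)\big)$ is $1$. On the other hand, $F(0)^2=2I$ gives $F_+(0)=\frac12\big(F(0)+\sqrt2\,I\big)$, whose upper left entry is $(1+\sqrt2)/2>1$.

The scalar function $\varphi$ is nevertheless convex, being the distance from $F(x,\Delta)$ to the negative semidefinite cone. The original route can thus be repaired, but (8) makes the repair unnecessary.

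## V. Conclusion

Under strong feasibility on a whole ball and Assumption 1, almost sure finite termination of the Calafiore–Polyak algorithm follows from the identity (8), the expansion (10) and the count (11). Apart from elementary probability, the only background used is the spectral theorem and the projection inequality (5). The proof keeps the full range $0<\eta<2$, an arbitrary closed convex set $\mathcal X$, arbitrary measurable dependence on the uncertainty, and the original bound on the number of corrections.
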